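# A sharp entropy threshold for the optimality of exponential decay in probabilistic trust models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust systems based on the Beta model compress the record of a principal into an exponentially decayed count of its successes. We determine when such counts, followed by the best possible read-out, predict the next outcome as accurately in steady state as the Bayes filter of a Hidden Markov Model. Let the model have binary outcomes and entropy rate $h$, satisfy a positivity condition, and have no reset word. Let $r_1,\dots,r_d$ be distinct decay factors, none of them a root of a nonzero polynomial with coefficients $0,\pm1$. We prove that the decayed counts are optimal if and only if $r_1\cdots r_d\le e^{-h}$. For a single factor we give a criterion valid for every $r\in(0,1)$. The threshold reflects an all-or-nothing law: up to it, the counts almost surely determine the entire infinite history, and beyond it they are asymptotically independent of any fixed-length window of the remote past. The proof combines the recent solution of the exact overlaps conjecture with a rigidity property of hidden Markov filters.

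*Keywords:* Computational trust; Hidden Markov Models; Decay principle; Sufficient statistics; Entropy rate; Bernoulli convolutions

## 1. Introduction

A probabilistic trust system estimates, from past interactions with a principal, the probability that the next interaction will succeed. The Beta model [11] does this by counting successes and failures. To accommodate principals whose behaviour changes, the counts are commonly multiplied by a *decay factor* $r<1$ at each interaction. In the long run the system then holds one number per principal, its decayed count of successes, which we call the *score*.

ElSalamouny, Krukow and Sassone [1] asked in which circumstances this technique can be optimal. They represented the principal by a Hidden Markov Model (HMM), computed the steady-state error of the Beta estimate, and studied its dependence on $r$. The Beta estimate is an affine function of the score, so its error mixes two effects. The affine rule may use the score badly, which can be repaired by changing the rule. The score may also have lost information needed for prediction, which cannot be repaired. This paper concerns the second effect. We call a decay scheme *optimal* if functions of its scores can approach the error of the Bayes filter, which sees the whole history.

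Related comparisons address different questions. The HMM-based trust model [2] replaces the score by a filter. Sharan et al. [16] bound the loss of a finite window. Linear memories have been compared with the Bayes filter in the limit of rare switches or nearly deterministic transitions [14,19]. In the theory of state-space models, Orvieto et al. [13] show that a wide enough linear recurrence encodes inputs of bounded length losslessly. Here the model and the number of scores are fixed, and the history is infinite.

The closest mathematical work lies in fractal geometry, since for independent outcomes the law of the score is a Bernoulli convolution. Feng and Hu [4] relate the dimension of such measures to conditional entropies of the digits. The dimension was determined by Hochman [6] under exponential separation and by Varjú [18] for transcendental parameters. Jordan and Rapaport [7] extended Hochman's formula to ergodic digit processes. The separation hypothesis for self-similar measures was recently removed by OpenAI [12] and by Kittle and Kogler [9], and for homogeneous diagonal self-affine measures by Rapaport [15]. These theorems measure how much information a score retains. They do not say whether the lost information matters for prediction. Sometimes it does not: for independent outcomes nothing need be retained, and Example 2 gives dependent outcomes for which a lossy score is optimal.

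**Original contribution of the paper.** We consider principals that are *regular* and have no *reset word* (Definitions 2 and 3). These include every HMM in the sense of [1] whose transition matrix is ergodic and invertible and whose success probabilities lie in $(0,1)$ and are not all equal. Let $h$ be the entropy rate of the outcomes. Our main result, Theorem 3, says that distinct non-resonant decay factors, for instance rational ones, are optimal exactly when

$$r_1r_2\cdots r_d\le e^{-h}.$$

The principal enters only through $h$, and the scheme only through the product of its factors. For one factor the theorem also decides the countably many resonant values. Theorem 2 gives the all-or-nothing law behind the threshold, for all regular principals.

We take the dimension formulas of [9,12,15] as an input. Two further steps lead from them to non-optimality above the threshold. First, the score forgets every fixed-length window of the remote past. Second, a score that supports optimal prediction must retain information about such windows at every depth.

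**Structure of the paper.** Sections 2 and 3 introduce decay schemes and HMMs. Section 4 determines what a score remembers, and Section 5 characterises optimality. Section 6 applies the result to the systems studied in [1].

## 2. Decay schemes

We write $1$ for success and $0$ for failure. Logarithms are natural. Words are written in chronological order, a *history* is a left-infinite sequence $x=\cdots x_{-1}x_0$, and a *future* is a right-infinite sequence. The history $x$ followed by the word $w$ is denoted $xw$. Sequence spaces carry the product topology.

**Definition 1** (*Decay scheme*). A decay scheme is a tuple $\mathbf r=(r_1,\dots,r_d)$ with $1>r_1>\dots>r_d>0$. Put $R=\operatorname{diag}(r_1,\dots,r_d)$. The *score* of a history and the *capacity* of the scheme are

$$Z(x)=\sum_{i\ge0}x_{-i}R^i\mathbf 1\in\mathbb R^d,\qquad \chi=\sum_{j=1}^d\chi_j,\quad\text{where }\chi_j=\log\frac1{r_j}.$$

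The score of a word is the corresponding finite sum. Thus

$$Z(xw)=R^{|w|}Z(x)+Z(w).\tag{1}$$

For $d=1$, the steady-state Beta estimate of [1] is $(Z+1)(1-r)/(3-2r)$.

Two words *collide* if they have the same length and the same score. A number $r$ is *resonant* if it is a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. For example, at $r=(\sqrt5-1)/2$ the words $001$ and $110$ collide. No rational or transcendental number in $(0,1)$ is resonant.

A scheme is *non-resonant* if none of its factors is resonant, in which case distinct words never collide. It is *admissible* if it is non-resonant or $d=1$.

## 3. Hidden Markov Models

**Definition 2** (*Regular principal*). A principal with $n$ states is a pair of nonnegative $n\times n$ matrices $M_0,M_1$ whose sum is stochastic. The entry $(M_a)_{ij}$ is the probability, in state $i$, of producing outcome $a$ and moving to state $j$. For a word $w=w_1\cdots w_k$, put $M_w=M_{w_1}\cdots M_{w_k}$. The principal is *regular* if, for some $m$, every $M_w$ with $|w|=m$ has strictly positive entries.

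An HMM in the sense of [1], with transition matrix $A$ and success probabilities $\theta_i$, corresponds to $M_a=D_aA$, where $D_1=\operatorname{diag}(\theta_i)$ and $D_0=I-D_1$. Our results concern only the law of the outcomes, so one regular representation of that law suffices.

From now until the end of Section 5 the principal is regular. Then $M_0+M_1$ is irreducible and aperiodic, with a stationary distribution $\Pi$. Let $(Q_t,X_t)_{t\in\mathbb Z}$ be the stationary process, $Q_t$ being the state just after the outcome $X_t$. Every word has positive probability $\mu[w]=\Pi M_w\mathbf 1$. We write

$$\mathbf X=\cdots X_{-1}X_0,\qquad F=X_1X_2\cdots,\qquad X_{(k)}=X_{-k+1}\cdots X_0.$$

The score at time $t$ is $Z_t$, and we put $Z=Z_0$ and $W_k=Z(X_{(k)})$.

The following facts about filters are standard; see [10] and [17, Chapter 3].

**Lemma 1.** *There are constants $c_0,c_1>0$ and $\vartheta\in(0,1)$ with the following properties.*

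*(a) For each history $x$ there is a probability row vector $\beta(x)$, with entries at least $c_0$, such that*
$$\left\|\frac{\alpha M_w}{\alpha M_w\mathbf 1}-\beta(x)\right\|\le c_1\vartheta^{|w|}$$
*for all probability vectors $\alpha$ and all suffixes $w$ of $x$. The conditional law of $Q_0$ given $\mathbf X$ is $\beta(\mathbf X)$.*

*(b) For each future $\omega$ there is a column vector $\gamma(\omega)$ such that $\|M_w\mathbf 1/\mu[w]-\gamma(\omega)\|\le c_1\vartheta^{j}$ whenever $w$ and $\omega$ share their first $j$ letters.*

*(c) The law of $(\mathbf X,F)$ has a density with values in $[c_0,1/c_0]$ with respect to the product of its marginals.*

**Proof.** By regularity, $M_0$ and $M_1$ have no zero row or column, so they do not expand Hilbert's projective metric. By Birkhoff's theorem, their products of length $m$ have images of bounded diameter and contract the metric uniformly. Applied to rows and to columns, this gives the two estimates. The vector $\beta(x)$ is a convex combination of the normalised rows of a product of length $m$, which gives $c_0$. Taking $\alpha=\Pi$ and using martingale convergence identifies $\beta(\mathbf X)$.

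Let $P_i$ be the law of $F$ given $Q_0=i$. The conditional and unconditional laws of $F$ are $\sum_i\beta_i(\mathbf X)P_i$ and $\sum_i\Pi_iP_i$. All these weights lie in $[c_0,1]$, which proves (c). □

The *predictive state* of a history $x$ is the function $p_x(b)=\beta(x)M_b\mathbf 1$ on words. It gives the probability that the next outcomes spell $b$. The *Bayes predictor* is $g(x)=p_x(1)$. Both are continuous in $x$. By the chain rule for probabilities,

$$g(xb)=g(yb)\text{ for all words }b\quad\Longrightarrow\quad p_x=p_y.\tag{2}$$

**Definition 3** (*Reset word*). A word $e$ is a reset word if $p_{xe}$ does not depend on the history $x$.

After a reset word, earlier outcomes are exactly irrelevant to the future. If the outcomes are independent, every word is a reset word.

Let $f$ be a continuous *read-out* of the score, and let $\sigma$ be the probability of success given the current hidden state. As in [1], we measure the error of $f$ by $\lim_k\mathbf E(f(W_k)-\sigma)^2$. Since $\mathbf E[\sigma\mid\mathbf X]=g(\mathbf X)$, this limit equals

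$$\mathbf E\big(g(\mathbf X)-\sigma\big)^2+\mathbf E\big(f(Z)-g(\mathbf X)\big)^2.$$

The first term is the error of the Bayes filter, which no observer can improve.

**Definition 4** (*Optimality*). The *excess error* of a scheme is
$$\Delta(\mathbf r)=\inf_{f\text{ continuous}}\mathbf E\big(f(Z)-g(\mathbf X)\big)^2=\mathbf E\operatorname{Var}\big(g(\mathbf X)\mid Z\big).$$
The scheme is *optimal* if $\Delta(\mathbf r)=0$, that is, if $g(\mathbf X)$ is almost surely a Borel function of $Z$.

The two expressions agree because continuous functions are dense in $L^2$. The read-out may depend on the principal, as the Bayes filter does.

The Beta estimate itself never attains the Bayes error. If $g$ were a nonconstant affine function of a single score, then $p_x(1^k)$ would be a polynomial of degree $k$ in $Z(x)$. These functions of $x$ would be linearly independent for $k=0,1,2,\dots$, although they are all linear in $\beta(x)\in\mathbb R^n$.

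We write $H$ for Shannon entropy and $I$ for mutual information. By subadditivity, the limits

$$h=\lim_k\frac{H(X_{(k)})}k,\qquad h_{\mathbf r}=\lim_k\frac{H(W_k)}k=\inf_k\frac{H(W_k)}k$$

exist. The first is the *entropy rate*. The second is the analogue of Garsia's entropy [5], and equals $h$ for non-resonant schemes.

Outcomes in disjoint time intervals are conditionally independent given the states at the endpoints of those intervals. Each such state has entropy at most $\log n$. In particular,

$$I(\mathbf X;F)\le\log n,\qquad kh\le H(X_{(k)})\le kh+\log n,\tag{3}$$

where the second statement uses $H(X_{(k)}\mid X_{\le-k})=kh$.

## 4. The information retained by a decay scheme

We first bound what a score can hold.

**Lemma 2.** *For every scheme and every $k$, we have $I(X_{(k)};Z)\le k\chi+\log n$.*

**Proof.** Let $\zeta$ be uniform on $[0,1]^d$ and independent of the process. Let $a_m$ be the differential entropy of $Z+R^m\zeta$. It is finite, and bounded above uniformly in $m\ge0$. For $m\ge k$,

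$$Z+R^m\zeta=W_k+R^k\big(Z_{-k}+R^{m-k}\zeta\big).$$

By (3), the differential entropy of this vector given $X_{(k)}$ is at least $a_{m-k}-\log n-k\chi$. Hence

$$I(X_{(k)};Z+R^m\zeta)\le a_m-a_{m-k}+k\chi+\log n.$$

Since $a_m$ is bounded above, $\liminf_m(a_m-a_{m-k})\le0$. The claim follows from the lower semicontinuity of mutual information under convergence in law. □

For the opposite inequality we use the following known result.

**Theorem 1** ([12] and [9, Theorem 1.1] for $d=1$; [15, Theorem 1.2] for $d\ge2$). *Let $R$ be the matrix of a decay scheme, and let $\tau_0,\tau_1,\dots$ be independent, identically distributed vectors in $\mathbb R^d$ taking finitely many values. Put*
$$\Sigma_q=\sum_{i<q}R^i\tau_i,\qquad h^*=\lim_q\frac{H(\Sigma_q)}q,\qquad\kappa=\min\{h^*,\chi\}.$$
*If $d\ge2$, assume that for every $q$ each single coordinate of $\Sigma_q$ determines $\tau_0,\dots,\tau_{q-1}$. Choose $j$ with $\sum_{i<j}\chi_i\le\kappa\le\sum_{i\le j}\chi_i$. Then the law of $\Sigma_\infty$, which is exact dimensional by [4], has dimension*
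$$D=j-1+\frac{\kappa-\sum_{i<j}\chi_i}{\chi_j}.$$

We need this in the form

$$\liminf_{q\to\infty}\frac1qH\big(\lfloor R^{-q}\Sigma_q\rfloor\big)\ge\min\{h^*,\chi\},\tag{4}$$

with integer parts taken coordinatewise. By exact dimensionality, $\Sigma_\infty$ has entropy $q\chi_jD+o(q)$ with respect to the grid of cubes of side $r_j^q$. A translate of $R^q[0,1)^d$ meets at most $3^d\exp\big(q\sum_{i<j}(\chi_j-\chi_i)\big)$ of these cubes. Therefore

$$H\big(\lfloor R^{-q}\Sigma_\infty\rfloor\big)\ge q\chi_jD-q\sum_{i<j}(\chi_j-\chi_i)-o(q)=q\kappa-o(q).$$

Since $R^{-q}(\Sigma_\infty-\Sigma_q)$ is uniformly bounded, (4) follows.

We now transfer (4) to hidden Markov outcomes, some of which have been revealed. Fix $\varepsilon\in(0,1)$. For a large integer $N$, divide $X_{(qN)}$ into $q$ blocks of length $N$. Each block consists of a *gap* of $\ell=\lfloor\varepsilon N\rfloor$ outcomes followed by a *core* of $N-\ell$ outcomes. Let $G$ be the sequence of gaps and $K=(K_1,\dots,K_q)$ the sequence of cores, oldest first.

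**Lemma 3.** *For an admissible scheme and fixed $\varepsilon$, there are numbers $\eta_N\to0$ such that*
$$\liminf_{q\to\infty}\frac{I(K;Z\mid G)}{qN}\ge\min\{\chi,\;h_{\mathbf r}-\varepsilon\log2\}-\eta_N.$$

**Proof.** For a sequence $y$ of $q$ cores, let $W(y)$ be the score of the word obtained by filling the gaps with zeros, and put $B(y)=\lfloor R^{-qN}W(y)\rfloor$.

By (1), $Z$ and $G$ determine $R^{-qN}W(K)$ up to the bounded vector $Z_{-qN}$. So $H(B(K)\mid Z,G)=O(1)$. Conditioning on the states at the endpoints of the gaps and cores gives $I(K;G)\le(2q+1)\log n$. Hence

$$I(K;Z\mid G)\ge H(B(K))-(2q+1)\log n-O(1).\tag{5}$$

A gap separates each core from the earlier ones. Its law given those cores is therefore within total variation distance $\delta_N$ of its stationary law, where $\delta_N\to0$ by convergence of the state chain. Construct pairs $(K_i,Y_i)$ successively, using at each step a maximal coupling of these two laws. Then $Y_1,\dots,Y_q$ are independent and identically distributed, and $P(K_i\ne Y_i)\le\delta_N$. The letterwise difference satisfies

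$$H(K-Y)\le q(\log2+\delta_NN\log3)=:qN\eta'_N,\qquad\eta'_N\to0.$$

The vector $W(K)-W(Y)$ is a function of $K-Y$, so

$$H(W(Y))\ge H(W(K))-qN\eta'_N,\qquad H(B(K))\ge H(B(Y))-qN\eta'_N-d\log2.\tag{6}$$

Also $W_{qN}$ is a function of $W(K)$ and $G$, which gives $H(W(K))\ge qN(h_{\mathbf r}-\varepsilon\log2)$.

Now $W(Y)$ has the law of $\Sigma_q$ in Theorem 1, for the scheme $(r_1^N,\dots,r_d^N)$ and with $\tau_i$ the score of a core. This scheme has capacity $N\chi$, and when $d\ge2$ non-resonance supplies the extra hypothesis. By the first inequality in (6), $h^*\ge N(h_{\mathbf r}-\varepsilon\log2-\eta'_N)$. Thus (4) gives

$$\liminf_q\frac{H(B(Y))}{qN}\ge\min\{\chi,\;h_{\mathbf r}-\varepsilon\log2\}-\eta'_N.$$

Together with (5) and (6), this proves the lemma with $\eta_N=2\eta'_N+2(\log n)/N$. □

Call a function $\psi$ of histories *collision-invariant* if $\psi(xv)=\psi(xw)$ for all histories $x$ and all colliding words $v,w$. For a non-resonant scheme every function has this property, including the identity.

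**Theorem 2** (*All or nothing*). *Let the principal be regular and the scheme admissible.*

*(a) For every $k$, we have $\big|I(X_{(k)};Z)-k\min\{h_{\mathbf r},\chi\}\big|\le\log n$.*

*(b) If $h_{\mathbf r}\le\chi$, every collision-invariant Borel function of $\mathbf X$ is almost surely a function of $Z$. If the scheme is also non-resonant, $Z$ almost surely determines $\mathbf X$.*

*(c) If $h_{\mathbf r}>\chi$, then for every fixed $L$ the window $U_k=X_{-k-L+1}\cdots X_{-k}$ satisfies $I(U_k;Z)\to0$ as $k\to\infty$.*

Part (a) is an information form of the dimension formula, and the quantity $\Lambda$ below plays the role of the fibre entropy in [4]. The argument for (b) adapts Kaimanovich's conditional entropy criterion for Poisson boundaries [8].

**Proof.** (a) Put $\Lambda=H(X_0\mid Z,F)$. Given the outcomes after time $-i$, the scores $Z$ and $Z_{-i}$ determine each other. The chain rule, starting from the most recent outcome, therefore yields

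$$H(X_{(k)}\mid Z,F)=k\Lambda.\tag{7}$$

By (3), $H(X_{(k)}\mid Z)$ lies between $k\Lambda$ and $k\Lambda+\log n$. Hence $|I(X_{(k)};Z)-k(h-\Lambda)|\le\log n$, and it remains to identify $h-\Lambda$.

Lemma 2 gives $h-\Lambda\le\chi$. Since $Z$ is a function of $W_k$ and $X_{\le-k}$, we have $I(X_{(k)};Z)\le H(W_k)+\log n$, so $h-\Lambda\le h_{\mathbf r}$. In the other direction, $I(X_{(qN)};Z)\ge I(K;Z\mid G)$. Apply Lemma 3, let $N\to\infty$, and then let $\varepsilon\to0$. We obtain

$$\Lambda=h-\min\{h_{\mathbf r},\chi\}.\tag{8}$$

(b) Let $\mathcal G_m$ be the $\sigma$-algebra generated by $W_m$, $X_{\le-m}$ and $F$, and put $\Lambda_m=H(X_0\mid\mathcal G_m)$. These $\sigma$-algebras decrease with $m$, and $(Z,F)$ is measurable with respect to each of them. So $\Lambda_m$ is nondecreasing and at most $\Lambda$. As in (7),

$$H(X_{(k)}\mid\mathcal G_m)=\sum_{i=0}^{k-1}\Lambda_{m-i}\qquad(k\le m).\tag{9}$$

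The outcomes outside $X_{(m)}$ carry at most $2\log n$ of information about it. Taking $k=m$ gives

$$\Lambda_1+\dots+\Lambda_m\ge H(X_{(m)})-H(W_m)-2\log n.$$

Hence $\lim_m\Lambda_m\ge h-h_{\mathbf r}$, which equals $\Lambda$ by (8). Thus $\Lambda_m\to\Lambda$.

If $\psi$ is collision-invariant, then $\psi(\mathbf X)$ is $\mathcal G_m$-measurable for every $m$. By (7) and (9),

$$I\big(X_{(k)};\psi(\mathbf X)\mid Z,F\big)\le k\Lambda-\sum_{i=0}^{k-1}\Lambda_{m-i}\longrightarrow0\qquad(m\to\infty).$$

So, given $(Z,F)$, the variable $\psi(\mathbf X)$ is independent of every $X_{(k)}$, hence of $\mathbf X$, and hence of itself. It follows that $\psi(\mathbf X)=\Psi(Z,F)$ almost surely, for some Borel function $\Psi$. By Lemma 1(c), this identity also holds almost surely when $\mathbf X$ and $F$ are independent. Fubini's theorem then provides a single future $\omega$ with $\psi(\mathbf X)=\Psi(Z,\omega)$ almost surely.

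(c) Put $J_k=I(U_k;Z,F)$. The pair $(Z_0,X_{>0})$ is a function of $(Z_{-1},X_{>-1})$, so stationarity gives $J_{k+1}\le J_k$. It suffices to show that $J=\lim_kJ_k$ vanishes.

Choose $\varepsilon$ so that $h_{\mathbf r}-\varepsilon\log2\ge\chi$. The cores alone then use almost the whole capacity. Indeed, $I(G;Z)=I(X_{(qN)};Z)-I(K;Z\mid G)$, so Lemmas 2 and 3 and (3) give

$$\limsup_q\frac1qI(G;Z,F)\le N\eta_N.\tag{10}$$

Fix a spacing $s\ge1$. In each gap place $t=\lfloor\ell/(L+s)\rfloor$ windows of length $L$, each preceded by $s$ unused outcomes. Call them $U^{(1)},\dots,U^{(qt)}$, oldest first. A window shares at most $\iota_s=I(Q_0;Q_s)$ of information with all the earlier ones, and $\iota_s\to0$ as $s\to\infty$. Consequently

$$I(G;Z,F)\ge\sum_{i=1}^{qt}I\big(U^{(i)};Z,F\mid U^{(1)},\dots,U^{(i-1)}\big)\ge qt\,(J-\iota_s).$$

By (10), $J\le\iota_s+N\eta_N/t$. As $N\to\infty$ the ratio $N/t$ stays bounded, so $J\le\iota_s$. Letting $s\to\infty$ gives $J=0$. □

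## 5. Optimality of a decay scheme

We now show that the forgetting in Theorem 2(c) is incompatible with optimal prediction. If two histories have the same score and contain the same word in the same place, we can replace that word in both, and the scores remain equal. For an optimal scheme the predictive states must therefore remain equal too.

**Lemma 4.** *Suppose that the scheme is optimal. Then $g$ is collision-invariant. Moreover, there is a set $\Omega$ of histories, of probability one, with the following property. If $xu_0v$ and $yu_0w$ lie in $\Omega$ and have the same score, and $|v|=|w|$, then*
$$p_{xuv}=p_{yuw}\qquad\text{for every word }u\text{ with }|u|=|u_0|.$$

**Proof.** Let $g(\mathbf X)=f(Z)$ almost surely. Define $\Omega$ to be the set of histories $z$ such that $g(z')=f(Z(z'))$ for every $z'$ obtained from $z$ by deleting a finite suffix and appending a word. Deleting a suffix of given length preserves the law of $\mathbf X$. By Lemma 1(c), the preimage of a null set under appending a word is null. There are countably many such operations, so $\Omega$ has probability one.

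If $v,w$ collide, then $g(xv)=g(xw)$ for $x\in\Omega$. As $\Omega$ is dense and $g$ is continuous, this holds for all $x$.

For the second claim, (1) gives

$$Z(xuv)-Z(yuw)=R^{|u|+|v|}\big(Z(x)-Z(y)\big)+Z(v)-Z(w).$$

This depends on $u$ only through its length, so it vanishes whenever $|u|=|u_0|$. Hence $Z(xuvb)=Z(yuwb)$, and so $g(xuvb)=g(yuwb)$, for every word $b$. Now apply (2). □

The next two lemmas concern the principal alone. Let $V$ be the linear span of the predictive states, so $\dim V\le n$. A word $w$ acts on $V$ from the right by $(\xi T_w)(b)=\xi(wb)$. Then

$$T_{uv}=T_uT_v,\qquad p_xT_w=p_x(w)\,p_{xw},\qquad p_x(w)>0.$$

We write $\xi\parallel\xi'$ for proportional nonzero vectors. Proportional predictive states are equal, since both take the value $1$ on the empty word. So $w$ is a reset word exactly when $T_w$ has rank one.

Fix a word $e$ for which $T_e$ has the smallest possible rank, and let $V_e=VT_e$. Minimality has two consequences.

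* Every $T_w$ is injective on $V_e$. In particular, the restriction $S_u$ of $T_{ue}$ to $V_e$ is an invertible element of $\operatorname{End}(V_e)$.
* For every word $a$, the states $p_{xae}$ span $V_e$ as $x$ varies, because $VT_{ae}\subseteq V_e$ cannot have smaller dimension.

The first lemma is a finite-length version of the familiar principle, due to Furstenberg, that limit directions of matrix products avoid finite unions of subspaces.

**Lemma 5.** *For every $q$ there is $L_0$ such that $\{S_u:|u|=L_0\}$ is not contained in a union of $q$ proper linear subspaces of $\operatorname{End}(V_e)$.*

**Proof.** Each $\xi\in V$ has the form $\xi(b)=\alpha M_b\mathbf 1$ for a row vector $\alpha$. For a future $\omega$, Lemma 1(b) defines a linear functional

$$\gamma_\omega(\xi)=\lim_j\frac{\xi(\omega_1\cdots\omega_j)}{\mu[\omega_1\cdots\omega_j]}=\alpha\gamma(\omega),$$

which is continuous in $\omega$. Since $\xi(b)=\xi(b0)+\xi(b1)$ and the convergence is uniform,

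$$\xi(b)=\mathbf E\big[\gamma_F(\xi)\,\mathbf 1\{F\text{ begins with }b\}\big].$$

If $\gamma_{a\omega}(\xi)=0$ for all $\omega$, it follows that $\xi T_a=0$. For $\xi\in V_e$ this forces $\xi=0$. So for every word $a$ the functionals $\gamma_{a\omega}$ span the dual of $V_e$.

Let $P_{\omega,x}\in\operatorname{End}(V_e)$ be the map $\xi\mapsto\gamma_\omega(\xi)\,p_{xe}$. For any fixed words $a,a'$, the maps $P_{a\omega,xa'}$ span $\operatorname{End}(V_e)$, because their functionals and their vectors both span.

Given $\omega$ and $x$, let $u_L$ consist of the first $\lfloor L/2\rfloor$ letters of $\omega$ followed by the last $\lceil L/2\rceil$ letters of $x$. By Lemma 1, the row sums of $M_{u_Le}/\mu[u_Le]$ converge to $\gamma(\omega)$, and its normalised rows converge to $\beta(xe)$. Therefore

$$S_{u_L}/\mu[u_Le]\longrightarrow P_{\omega,x}.\tag{11}$$

Suppose that the lemma fails. For every $L$ there are then linear functionals $\phi^L_1,\dots,\phi^L_q$ of norm one on $\operatorname{End}(V_e)$, with $\prod_i\phi_i^L(S_u)=0$ whenever $|u|=L$. Pass to a subsequence on which they converge to $\phi_1,\dots,\phi_q$. By (11), $\prod_i\phi_i(P_{\omega,x})=0$ for all $(\omega,x)$. So the space of pairs $(\omega,x)$ is covered by the $q$ closed sets $\{\phi_i(P_{\omega,x})=0\}$. One of them has an interior point, and hence contains all pairs $(a\omega,xa')$ for some $a,a'$. The corresponding $\phi_i$ vanishes on a spanning set, a contradiction. □

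**Lemma 6** (*Rigidity*). *There is an integer $L_1$, depending only on the principal, such that for all histories $x,y$ and all words $v,w$,*
$$p_{xuv}=p_{yuw}\text{ for every }u\text{ of length }L_1\quad\Longrightarrow\quad p_{xe}=p_{ye}.$$

What matters is that $L_1$ does not depend on the lengths of $v$ and $w$.

**Proof.** Take $L_0$ from Lemma 5 with $q=\max\{2,\dim V_e\}$, and put $L_1=2L_0+3|e|$. Write $\xi=p_{xe}$ and $\xi'=p_{ye}$. Applying the hypothesis to $u=e\,u_1e\,u_2e$ gives

$$\xi S_{u_1}S_{u_2}T_v\parallel\xi'S_{u_1}S_{u_2}T_w\qquad\text{whenever }|u_1|=|u_2|=L_0.\tag{12}$$

The linear map $S\mapsto\xi S$ sends $\operatorname{End}(V_e)$ onto $V_e$. By Lemma 5, the vectors $\xi S_{u_1}$ are therefore not contained in a union of $q$ proper subspaces of $V_e$.

In particular they span $V_e$, and (12) shows that $V_eT_v\subseteq V_eT_w$. Both $T_v$ and $T_w$ are injective on $V_e$, so there is an invertible $C\in\operatorname{End}(V_e)$ with $T_v=CT_w$ on $V_e$. With $C_u=S_uCS_u^{-1}$, relation (12) becomes

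$$\xi S_{u_1}C_{u_2}\parallel\xi'S_{u_1}.\tag{13}$$

Fix one word $u'$ of length $L_0$. The right side of (13) does not involve $u_2$, so every $\xi S_{u_1}$ is an eigenvector of $C_{u_2}C_{u'}^{-1}$. A non-scalar map has at most $q$ eigenspaces, all of them proper. Hence $C_{u_2}C_{u'}^{-1}$ is scalar. Its determinant is $1$, so the scalar is $\pm1$. Thus

$$S_uC=\pm\,C_{u'}S_u\qquad\text{for every }u\text{ of length }L_0.$$

By Lemma 5, one of the two subspaces $\{S:SC=\pm C_{u'}S\}$ is all of $\operatorname{End}(V_e)$. Taking $S=I$ shows that, for this sign, $\pm C_{u'}=C$. So $C$ commutes with every $S$, and is scalar. Now (13) gives $\xi\parallel\xi'$, and hence $\xi=\xi'$. □

**Theorem 3** (*Optimality threshold*). *Let the principal be regular and have no reset word.*

*(a) A non-resonant scheme $(r_1,\dots,r_d)$ is optimal if and only if*
$$r_1\cdots r_d\le e^{-h}.$$

*(b) An arbitrary single factor $r\in(0,1)$ is optimal if and only if $h_r\le\log(1/r)$ and $g$ is collision-invariant.*

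**Proof.** We show that an admissible scheme is optimal if and only if $h_{\mathbf r}\le\chi$ and $g$ is collision-invariant. For $d=1$ this is (b). For a non-resonant scheme it is (a), because then $h_{\mathbf r}=h$ and collision invariance is automatic.

The two conditions are sufficient by Theorem 2(b). Collision invariance is necessary by Lemma 4. It remains to rule out an optimal scheme with $h_{\mathbf r}>\chi$.

Since $e$ is not a reset word, the continuous map $x\mapsto p_{xe}$ is not constant. So there are words $a,a'$ of equal length with

$$p_{xae}\ne p_{ya'e}\qquad\text{for all histories }x,y.$$

Fix a word $u_0$ of length $L_1$. By Lemmas 4 and 6, two histories in $\Omega$ of the forms $xau_0v$ and $ya'u_0w$, with $|v|=|w|$, never have the same score.

Let $U_k$ be the window of length $|a|+L_1$ at depth $k$, as in Theorem 2(c). Draw two histories independently from the conditional law of $\mathbf X$ given $Z$. Almost surely both lie in $\Omega$ and have score $Z$. Hence, for every $k$,

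$$P(U_k=au_0\mid Z)\cdot P(U_k=a'u_0\mid Z)=0\qquad\text{almost surely}.$$

By Theorem 2(c) and Pinsker's inequality, the two factors converge in probability to $\mu[au_0]$ and $\mu[a'u_0]$. Both limits are positive, a contradiction. □

The excess error grows at most linearly beyond the threshold.

**Proposition 1.** *For each regular principal there is a constant $c$ such that $\Delta(\mathbf r)\le c\max\{0,h-\chi\}$ for all non-resonant schemes, with any number of factors.*

**Proof.** By Lemma 1(c), the law of $(\mathbf X,F)$ is a mixture in which the product law has weight $c_0$. Conditioning on the component of the mixture cannot increase entropy, so (7) gives $c_0H(X_{(k)}\mid Z)\le k\Lambda$.

Let $\mathbf X,\mathbf X'$ be conditionally independent copies of the history given $Z$. The inequality $1-t\le-\log t$ gives $P(X_{(k)}\ne X'_{(k)})\le H(X_{(k)}\mid Z)$. By Lemma 1(a), for a constant $c_2$ depending only on the principal,

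$$2\Delta(\mathbf r)=\mathbf E\big(g(\mathbf X)-g(\mathbf X')\big)^2\le c_2\sum_{k\ge1}\vartheta^{2k}P(X_{(k)}\ne X'_{(k)})\le\frac{c_2\Lambda}{c_0}\sum_{k\ge1}k\vartheta^{2k}.$$

Finally, $\Lambda=\max\{0,h-\chi\}$ by (8). □

## 6. System stability

We now check the hypotheses of Theorem 3 for HMMs given by a transition matrix $A$ and success probabilities $\theta_i$. In [1], the diagonal entry $A_{ii}$ is called the *stability* of state $i$.

**Proposition 2.** *Suppose that $A$ is irreducible, aperiodic and invertible, and that the $\theta_i$ lie in $(0,1)$ and are not all equal. Then the principal is regular and has no reset word.*

**Proof.** The matrix $M_w$ has the same zero pattern as $A^{|w|}$, which gives regularity.

The space $V$ is also the span of the functions $b\mapsto\mu[wb]$. Indeed, each predictive state is a limit of multiples of these functions, and each of them is an integral of predictive states. Let $\mathcal R$ be the span of the rows $\Pi M_w$, and $\mathcal C$ the span of the columns $M_w\mathbf 1$. Then $V$ is the quotient of $\mathcal R$ by the rows annihilating $\mathcal C$, and $T_w$ is induced by $M_w$. As $M_w$ is invertible, $T_w$ has rank $\dim V$.

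Both $\mathcal R$ and $\mathcal C$ are invariant under $A=M_0+M_1$, hence under $A^{-1}$, and hence under $D_1=M_1A^{-1}$. So $\Pi,\Pi D_1\in\mathcal R$ and $\mathbf 1,D_1\mathbf 1\in\mathcal C$. The determinant of the pairing between these two pairs is the variance of $\theta$ under $\Pi$, which is positive. Thus $\dim V\ge2$. □

An irreducible $A$ in which every state has stability above $1/2$ is automatically aperiodic, and is invertible by diagonal dominance.

**Example 1.** The running example of [1] has four states, with $\theta=(1,\,0.7,\,0.3,\,0)$, $A_{ii}=s$ and $A_{ij}=(1-s)/3$ for $i\ne j$. Let $0<s<1$ and $s\ne1/4$. (At $s=1/4$ the outcomes are independent.) Two success probabilities are extreme, but Theorem 3 still applies.

For regularity, write $A=A'A''$ with both factors positive and stochastic, by taking $A''$ close to $I$. The positive matrices $A''D_aA'$ generate the same outcome process.

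To exclude reset words, return to $M_a=D_aA$ and argue as in Proposition 2. Since $A$ is invertible and the $\theta_i$ are distinct, $\mathcal R$ and $\mathcal C$ have dimension four. So $T_w$ and $M_w$ have the same rank. With $\rho=(4s-1)/3$, the entries of $A^{-1}$ are $(1+3/\rho)/4$ and $(1-1/\rho)/4$, both nonzero. All $3\times3$ minors of $A$ are therefore nonzero. Each $D_a$ has three nonzero entries, so $M_w$ has rank three for every nonempty word $w$.

The entropy rate is at least the entropy of an outcome given the state that emits it. It exceeds this by at most the entropy rate of the state chain. Writing $H_2$ for binary entropy,

$$\tfrac12H_2(0.3)\le h\le\tfrac12H_2(0.3)+H_2(s)+(1-s)\log3.$$

The critical value $e^{-h}$ is therefore always below $0.737$, and tends to $0.7368\ldots$ as $s\to1$. No read-out makes $r=0.9$ or $r=0.8$ optimal, however stable the system. At $s=0.999$ the critical value exceeds $0.73$. There the factor $0.7$ is optimal, and so is the pair $(0.9,0.8)$, whose product is $0.72$. □

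The last example shows that Theorem 3 does not extend to all ergodic principals with dependent outcomes.

**Example 2.** Let the states be *low*, *middle* and *high*. A success moves the state one step up and a failure moves it one step down, where possible. Each state has its own success probability in $(0,1)$. The word $00$ is a reset word, and these matrices are not regular.

Take $1/2<r<(\sqrt5-1)/2$. Cut the range $[0,1/(1-r)]$ of the score into three intervals at

$$z_1=\frac r{1-r^2},\qquad z_2=\frac1{1-r^2}.$$

This period-two orbit is familiar from the theory of unique expansions [3]. We have $rz_1+1=z_2$ and $rz_2=z_1$. Since $r+r^2<1$, we also have $z_1<1$ and $r/(1-r)<z_2$. Hence $z\mapsto rz+1$ and $z\mapsto rz$ move the three intervals exactly as successes and failures move the state. After $00$, both the interval and the state are low. So the score almost surely determines the state, and $r$ is optimal. Yet $r>e^{-h}$ if the success probabilities are close enough to $1/2$, and the outcomes are dependent if those probabilities are distinct. □

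## 7. Conclusion

For regular principals without reset words, Theorem 3 answers the question of when exponential decay can be optimal. A non-resonant scheme supports optimal prediction exactly when its capacity $\sum_j\log(1/r_j)$ reaches the entropy rate of the outcomes. The capacities of distinct factors add, so several slowly decaying scores can succeed together where each fails alone. With less capacity there is a positive excess error that no read-out removes.

The result concerns the information in exact scores. It does not bound the precision or the computation that a good read-out needs. We also leave open a lower bound matching Proposition 1, the case of several factors some of which are resonant, and the classification of principals that are not regular or have reset words. Example 2 shows that this last case depends on more than entropy.

## References

[1] E. ElSalamouny, K.T. Krukow, V. Sassone, An analysis of the exponential decay principle in probabilistic trust models, Theoretical Computer Science 410 (2009) 4067–4084.

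[2] E. ElSalamouny, V. Sassone, M. Nielsen, HMM-based trust model, in: Formal Aspects in Security and Trust (FAST 2009), Lecture Notes in Computer Science, vol. 5983, Springer, 2010.

[3] P. Erdős, I. Joó, V. Komornik, Characterization of the unique expansions $1=\sum q^{-n_i}$ and related problems, Bulletin de la Société Mathématique de France 118 (1990) 377–390.

[4] D.-J. Feng, H. Hu, Dimension theory of iterated function systems, Communications on Pure and Applied Mathematics 62 (2009) 1435–1500.

[5] A.M. Garsia, Entropy and singularity of infinite convolutions, Pacific Journal of Mathematics 13 (1963) 1159–1169.

[6] M. Hochman, On self-similar sets with overlaps and inverse theorems for entropy, Annals of Mathematics 180 (2014) 773–822.

[7] T. Jordan, A. Rapaport, Dimension of ergodic measures projected onto self-similar sets with overlaps, arXiv:1908.00271.

[8] V.A. Kaimanovich, The Poisson formula for groups with hyperbolic properties, Annals of Mathematics 152 (2000) 659–692.

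[9] S. Kittle, C. Kogler, The exact overlaps conjecture for self-similar measures on the real line, arXiv:2610.10511, 2026.

[10] F. Le Gland, L. Mevel, Exponential forgetting and geometric ergodicity in hidden Markov models, Mathematics of Control, Signals and Systems 13 (2000) 63–93.

[11] A. Jøsang, R. Ismail, The beta reputation system, in: Proceedings of the 15th Bled Conference on Electronic Commerce, 2002.

[12] OpenAI, The entropy-rate dimension formula for self-similar measures on the line, preprint, github.com/openai/math, 2026.

[13] A. Orvieto, S. De, C. Gulcehre, R. Pascanu, S.L. Smith, Universality of linear recurrences followed by non-linear projections: finite-width guarantees and benefits of complex eigenvalues, arXiv:2307.11888.

[14] A. Pambukyan, H. Nersisyan, Sliding-window detection of hidden regimes under stochastic switching, arXiv:2611.34905, 2026.

[15] A. Rapaport, The exact overlaps conjecture for diagonal self-affine sets, arXiv:2612.02048, 2026.

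[16] V. Sharan, S. Kakade, P. Liang, G. Valiant, Prediction with a short memory, in: Proceedings of STOC 2018; arXiv:1612.02526.

[17] E. Seneta, Non-negative Matrices and Markov Chains, second edition, Springer, 1981.

[18] P.P. Varjú, On the dimension of Bernoulli convolutions for all transcendental parameters, Annals of Mathematics 189 (2019) 1001–1011.

[19] Y. Zhao, O. Eberhard, M. Khammassi, A.H. Sayed, M. Muehlebach, Why linear recurrent memory works in partially observable reinforcement learning, arXiv:2605.31261, 2026.
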